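# Zero Estimation Cost with a Stable Finite-Dimensional Controller for Witsenhausen Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the vector-valued Witsenhausen counterexample with causal encoder and noncausal decoder, block codes with growing memory can drive the estimation cost to zero for less power than cancelling the source. We ask whether one fixed controller with a $d$-dimensional internal state can do this. The controller may be time-varying, but it must be stable: a small change of its state changes all later controls by at most a proportional amount. For every integer $d\ge3$ we determine the infimum of the required power. It is a single-letter expression in which the Augustin information of order $d/(d+2)$ replaces mutual information. With source variance $Q$ and noise variance $N$, this power is below $Q$ exactly when $N<4Qd/(d+2)$, and it is asymptotic to $\frac\pi6(1+2/d)^{1+d/2}N$ as $N\to0$. The converse holds for all $d>0$. We then show that two extra dimensions suffice to make the controller time-invariant, with a Cantor set as state space.

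## I. Introduction

Witsenhausen's 1968 example [1] showed that a controller can profit from shaping the state so that a second decision-maker can estimate it. Its vector version [2] opens the problem to coding arguments. For a noncausal encoder, Grover, Wagner and Sahai [3] found the least power for asymptotically perfect estimation, building on the finite-alphabet work of Sumszyk and Steinberg [4].

For a causal encoder, Zhao, Oechtering and Le Treust [5] characterized the cost region using the block-Markov method of [6]. Their zero estimation cost (ZEC) scheme [7] replaces the source by its scaled sign plus a Gaussian codeword, and [5] extends it to finer quantizers. In these results, zero is the limiting cost of a sequence of encoders with growing memory.

This raises a question that, to our knowledge, has not been studied. *Can a single finite-dimensional controller, run forever, have zero estimation cost, and how does its power depend on its dimension?* Some regularity is needed, since one real number can store the whole past. We require that the controller amplify a perturbation of its state by at most a fixed factor.

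Under this assumption we answer the question for all integers $d\ge3$, with time-varying controllers allowed. The dimension enters as the Rényi order $d/(d+2)$ of the information constraint. A finite automaton with $d$ phase accumulators comes arbitrarily close to the optimum, whereas a finite automaton alone saves no power at all.

The closest methods come from tree and trellis coding. Rényi-type quantities govern the error probability of convolutional codes [8] and the effort of sequential decoding [9]. Our achievability proofs use Gallager's bounding technique [10], and one step of the converse adapts Arıkan's Hölder argument for guessing [11]. Anytime capacity [12] is an earlier case in which a control objective needs more than Shannon capacity. Lalley [13] showed that orbits of hyperbolic systems cannot be recovered consistently from Gaussian noise. Here the dynamics are designed, and the result is the threshold at which recovery becomes possible.

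Section II gives the model. Section III presents the scheme, its optimality and two closed-form consequences. Section IV treats time-invariant controllers, and Section V concludes. All proofs are in the Appendix.

## II. System Model

Let $X_{0,t}\sim\mathcal N(0,Q)$ and $Z_t\sim\mathcal N(0,N)$, $t\ge1$, be independent, with $Q,N>0$. The controlled state and the observation are
$$X_{1,t}=X_{0,t}+U_t,\qquad Y_t=X_{1,t}+Z_t .$$
Information is measured in nats, and $\varphi_x$ is the density of $\mathcal N(x,N)$.

**Definition 1.** A *controller* consists of a metric space $\Xi$, an initial state $\xi_1$ and Borel maps
$$U_t=G_t(\xi_t,X_{0,t}),\qquad \xi_{t+1}=F_t(\xi_t,X_{0,t}).$$

- It has *dimension at most $d$* if, for some $C$ and all $\varepsilon\in(0,1]$, at most $C\varepsilon^{-d}$ balls of radius $\varepsilon$ cover $\Xi$.
- It is *stable* if there is $\Gamma<\infty$ with the following property. Start two copies at any common time from states at distance $\delta<1$, and give them the same input sequence. Then their controls never differ by more than $\Gamma\delta$.
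- It is *time-invariant* if $F_t$ and $G_t$ do not depend on $t$.

Bounded subsets of $\mathbb R^d$ and compact Riemannian $d$-manifolds have dimension at most $d$. A finite-state controller, with the discrete metric, is stable and has dimension at most $d$ for every $d>0$. Thus finite memory of any size is free in this model.

**Definition 2.** The power and the horizon-$n$ estimation cost of a controller are
$$\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E[U_t^2],\qquad S_n=\frac1n\sum_{t=1}^n\mathbb E\big[(X_{1,t}-\mathbb E[X_{1,t}|Y^n])^2\big].$$
We write $P_d$ for the infimum of the power over stable controllers of dimension at most $d$ with $S_n\to0$.

The control $U_t=-X_{0,t}$ shows that $P_d\le Q$.

For $0<\alpha<1$, the Rényi divergence and the Augustin information of the Gaussian channel are
$$D_\alpha(p\|q)=\frac{-1}{1-\alpha}\ln\int p^\alpha q^{1-\alpha},\qquad I_\alpha(X)=\inf_q\mathbb E\,D_\alpha(\varphi_X\|q),$$
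where $q$ ranges over probability densities. We use the following known facts.

**Lemma 3** ([14, Lemmas 13 and 17]). *Let $X$ take finitely many values, with law $p$. The infimum is attained by an almost everywhere positive density $q$, which satisfies*
$$\sum_xp(x)\Big(\frac{\varphi_x(y)}{q(y)}\Big)^\alpha e^{(1-\alpha)D_\alpha(\varphi_x\|q)}=1\quad\text{for almost every }y.$$
*Moreover, $I_\alpha(X)$ is continuous in $\alpha$ and tends to $I(X;X+Z)$ as $\alpha\to1$.*

**Definition 4.** A *design* is a square-integrable variable $X_1=f(W,X_0)$, where $W$ is independent of $X_0$ and each $f(w,\cdot)$ takes countably many values. It is *finite* if $W$ and $X_1$ take finitely many values. Its power is $\mathbb E[(X_1-X_0)^2]$. Put
$$\Pi(\alpha)=\inf\big\{\mathbb E[(X_1-X_0)^2]:\ H(X_1|W)\le I_\alpha(X_1)\big\},\tag{1}$$
where the infimum is over all designs.

The scheme of [7] is the design $X_1=W+a\,\mathrm{sign}(X_0)$ with Gaussian $W$. Its information constraint is $\ln2\le I(X_1;X_1+Z)$, and its least power is denoted by $P^*$.

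The next lemma reduces (1) to finite designs. It also shows that a small violation of the constraint is cheap to repair.

**Lemma 5.** *There is a constant $c_\alpha$, depending only on $\alpha,Q,N$, with the following property. For every design and every $\varepsilon>0$, some finite design satisfies the constraint in (1) strictly and has power at most*
$$\mathbb E[(X_1-X_0)^2]+c_\alpha\big(H(X_1|W)-I_\alpha(X_1)\big)^++\varepsilon .$$

## III. The Finite-Dimensional ZEC Scheme

Fix a finite design. Time is divided into blocks of fixed length $m+r+2d$. The controller chooses $X_1$ by applying $U=X_1-X_0$. Block $j$ has three phases.

1. For $t=1,\dots,m$ within the block, set $X_{1,t}=f(\omega(X_1^{t-1}),X_{0,t})$, where $\omega$ is a table. Call the resulting word $B_j$.
2. Set the next $r$ states to a vector $\sigma(B_j)$.
3. Update a point of the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ by
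$$\theta_j=\theta_{j-1}+h(j,B_j),\qquad\theta_0=0.$$
Set the last $2d$ states to $A\cos2\pi\theta_{j,l}$ and $A\sin2\pi\theta_{j,l}$, for $l=1,\dots,d$.

The first two phases leave a small but positive error rate. The third phase removes it, because a wrong word produces a phase offset that persists until it is detected.

The internal state consists of $\theta$ and a finite part, which holds the position in the block and the current prefix of $B_j$. We use the torus distance, plus 1 if the finite parts differ. Two copies with the same finite part keep the same finite part and the same phase offset. The controller is therefore stable and has dimension at most $d$.

**Theorem 6.** *Let $\alpha=d/(d+2)$.*

*(a) For every real $d>0$, a stable controller of dimension at most $d$ and power less than $\Pi(\alpha)$ has $\liminf_nS_n>0$.*

*(b) For every integer $d\ge3$ and every $P>\Pi(\alpha)$, the scheme above can be chosen with power at most $P$ and $S_n\to0$. In addition, the sequence $(Y_t)$ determines the whole sequence $(X_{1,t})$ almost surely.*

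*Consequently, for every integer $d\ge3$,*
$$P_d=\Pi\Big(\frac d{d+2}\Big).$$

The following heuristic explains the order and is not used in the proof. Suppose that $H(X_1|W)=I_{1/(1+\rho)}(X_1)$. As in sequential decoding, a noise burst that leaves $M$ plausible histories has probability about $M^{-\rho}$. In dimension $d$, the corresponding states have spacing about $M^{-1/d}$ at best. By stability, the decoder needs about $M^{2/d}$ further observations to separate them. It keeps up with the bursts when this time has finite mean, that is, when $\rho>2/d$.

The optimization (1) has the following explicit consequences.

**Corollary 7.**

*(a) If $d>0$ and $N\ge4Qd/(d+2)$, then $P_d=Q$. In particular, for every $N>0$, a finite-state controller with $S_n\to0$ has power at least $Q$.*

*(b) If $d\ge3$ is an integer and $N<4Qd/(d+2)$, then $P_d<Q$.*

*(c) If $d\ge3$ is an integer, then*
$$P_d\le\frac\pi6\Big(1+\frac2d\Big)^{1+d/2}N.$$
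*The ratio of the two sides tends to 1 as $N\to0$ with $Q$ and $d$ fixed.*

*(d) $\lim_{d\to\infty}P_d\le P^*$.*

| $d$ | 3 | 4 | 8 |
|---|---|---|---|
| Critical value of $N/Q$ | 2.400 | 2.667 | 3.200 |
| $\lim_{N\to0}P_d/N$ | 1.878 | 1.767 | 1.598 |

At $Q=1$ and $N=0.15$, the value reported in [7] is $P^*=0.383$, while part (c) gives $P_3\le0.282$. At $Q=1$, the scheme of [7] stops saving power near $N=0.65$. A three-dimensional controller saves power for all $N<2.4$, and no stable three-dimensional controller does so for $N\ge2.4$.

## IV. The Time-Invariant ZEC Scheme

The increments $h(j,\cdot)$ above depend on an external clock. We now move the clock into the state.

Let $L$ be a large multiple of 4 and let $\mathbb G=(\mathbb Z/(L/4)\mathbb Z)^d$. Replace the torus by digits $\theta_{j,k}\in\mathbb G$, $k\ge0$, which start at zero and evolve as
$$\theta_{j,k}=\theta_{j-1,k}+h_k(j,B_j),\qquad h_k\text{ periodic in }j\text{ with period }L^{2k}.$$
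Identify $\mathbb G$ with $\{0,\dots,L/4-1\}^d$. The third phase now consists of the $d$ coordinates of
$$A\sum_{k\ge0}L^{-k}\theta_{j,k}.\tag{2}$$

The controller stores the base-$L^2$ digits $c_0,c_1,\dots$ of $j$ and increments them once per block. Two states are at distance 1 if their finite parts differ. Otherwise their distance is $L^{-k}$, where $k$ is the first index at which the pairs $(c_k,\theta_k)$ differ.

There are fewer than $L^{d+2}$ possible pairs at each index, so the dimension is at most $d+2$. Agreement below index $k$ is preserved by the dynamics, and it keeps the controls within $AL^{1-k}$ of each other. Hence the controller is stable and time-invariant.

**Theorem 8.** *Let $d\ge3$ be an integer and $P>P_d$. There is a stable time-invariant controller of dimension at most $d+2$ and power at most $P$ with the following property. For some $C,c>0$ and all $n>\tau\ge1$, the vector $X_1^{n-\tau}$ can be recovered exactly from $Y^n$ with error probability at most $C\tau^{-c}$. This controller has $S_n\to0$.*

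For integers $d\ge5$, the infimal power among stable time-invariant controllers of dimension at most $d$ therefore lies between $P_d$ and $P_{d-2}$.

## V. Conclusion

For stable, possibly time-varying controllers of integer dimension $d\ge3$, the power needed for zero estimation cost is governed by the Augustin information of order $d/(d+2)$. For $d\le2$ we have proved only the lower bound. We do not know whether time-invariance really costs two dimensions, or whether Theorem 8 holds with a smooth state space. The constructions use random coding, and we have not optimized the size of their finite part.

## Appendix

### A. Approximation, and proof of Lemma 5

As an infimum of linear functionals, $I_\alpha$ is concave in the law of $X$. The choice $q=\varphi_0$ gives
$$I_\alpha(X)\le\alpha\,\mathbb E[X^2]/(2N).\tag{3}$$

Fix $q$ and put $u(x)=(1-\alpha)D_\alpha(\varphi_x\|q)\ge0$. The function $\alpha x^2/(2N)-u(x)$ is a finite log-Laplace transform, so $u''\le\alpha/N$. Taylor's inequality and $u\ge0$ then give $(u')^2\le2\alpha u/N$. Thus $\sqrt u$ is Lipschitz, uniformly in $q$. By Minkowski's inequality,
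$$\Big|\sqrt{I_\alpha(X)}-\sqrt{I_\alpha(X')}\Big|\le\sqrt{\frac{\alpha}{2N(1-\alpha)}}\;\|X-X'\|_2.\tag{4}$$

Let $[x]_R$ denote $x$ clipped to $[-R,R]$. For $s\in[0,1)$ define the finite-valued quantizer
$$\pi_s(x)=\delta\lfloor s+[x]_R/\delta\rfloor.$$

**Lemma 9.** *Given $V,\varepsilon>0$, there are $R,\delta>0$ such that, for every $s$ and every $X$ jointly distributed with $X_0$ with $\mathbb E[X^2]\le V$,*
$$\|\pi_s(X)-X_0\|_2\le\|X-X_0\|_2+\varepsilon,\qquad I_\alpha(X)\le I_\alpha(\pi_s(X))+\varepsilon.$$

*Proof.* The first claim follows from $|\pi_s(x)-x_0|\le|x-x_0|+|[x_0]_R-x_0|+\delta$.

For the second, let $q_0(y)=e^{-|y|}/2$. Since $D_\alpha$ is at most the Kullback–Leibler divergence, $D_\alpha(\varphi_x\|q_0)\le|x|+C$ for some $C\ge0$. Given $q$, put $q'=(1-\lambda)q+\lambda q_0$. Use $q'\ge(1-\lambda)q$ when $|X|\le R$, and $q'\ge\lambda q_0$ otherwise. This gives
$$I_\alpha(X)\le I_\alpha([X]_R)-\ln(1-\lambda)+V/R+(C-\ln\lambda)V/R^2.$$
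Choose $\lambda$ small and then $R$ large. For small $\delta$, (3) and (4) let us replace $[X]_R$ by $\pi_s(X)$. ∎

*Proof of Lemma 5.* Replace $X_1$ by $\pi_0(X_1)$. The conditional entropy does not increase. As $R\to\infty$ and $\delta\to0$, we have $\pi_0(X_1)\to X_1$ in $L^2$. Hence the power converges, and so does $I_\alpha$ by (4).

The law of $X_1$, the conditional entropy and the power now form the mean of a bounded finite-dimensional function of $W$. By Carathéodory's theorem, a finite-valued $W$ reproduces this mean.

Let $D=(H(X_1|W)-I_\alpha(X_1))^+$ for this finite design. The design $X_1=W$, with $W$ uniform on $\{\pm1\}$, has zero conditional entropy and power $Q+1$. Its Augustin information $c_0$ is positive, because the infimum is attained. Time-share with it at a weight slightly above $D/(D+c_0)$, including the selector in $W$. By concavity the constraint becomes strict. The claim follows with $c_\alpha=(Q+1)/c_0$. ∎

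### B. The first two phases

If $\mathbf y=\mathbf s+\mathbf Z$ is a vector observed through the channel, then
$$\mathbb E\exp\frac{\|\mathbf y-\mathbf s\|^2-\|\mathbf y-\mathbf s'\|^2}{4N}=\exp\Big(-\frac{\|\mathbf s-\mathbf s'\|^2}{8N}\Big).\tag{5}$$
Let $\mathbf Y$ be the observations from the first two phases of a block. Let $\mathcal B$ be the set of words of positive probability.

**Lemma 10.** *Let $0<\rho\le1$ and $\beta=1/(1+\rho)$. Take a finite design with power $\bar P$ and $H(X_1|W)<I_\beta(X_1)$. For all $\varepsilon,\eta>0$ and all large $m$, there are $r,\omega,\sigma$ and a positive function $\psi$ such that the first two phases use expected energy at most $m(\bar P+\varepsilon)$, and*
$$\mathbb E\Big[\Big(\sum_{b\in\mathcal B\setminus\{B\}}\frac{\psi(b,\mathbf Y)}{\psi(B,\mathbf Y)}\Big)^\rho\Big]\le\eta.\tag{6}$$

*Proof.* Write $p(x|w)$ and $p(x)$ for the laws of the design, and $p_{\min}$ for the least positive $p(x)$. Take $q$ from Lemma 3 at order $\beta$, and put
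$$D(x)=D_\beta(\varphi_x\|q),\qquad g(x,y)=(\varphi_x(y)/q(y))^\beta e^{(1-\beta)D(x)}.$$
Lemma 3 and the identity $\beta\rho=1-\beta$ give
$$\sum_xp(x)g(x,y)=1,\qquad\int\varphi_x(y)g(x,y)^{-\rho}dy=e^{-\rho D(x)}.\tag{7}$$

Draw the entries of $\omega$ independently from the law of $W$. A word $b$ then has probability $p_\omega(b)=\prod_tp(b_t|\omega(b^{t-1}))$. For $b\in\mathcal B$ let
$$M(b)=\max_{1\le t\le m+1}\sum_{s=t}^m\big[-\ln p(b_s|\omega(b^{s-1}))-D(b_s)\big].$$
Take $r=\lceil\varepsilon m/(2Q)\rceil$ and define $v(b)$ by
$$(1+v(b)/4N)^{r/2}=m^{2/\rho}e^{M(b)}.$$
Given $\omega$, draw the vectors $\sigma(b)\sim\mathcal N(0,v(b)\mathbb I_r)$ independently. With $\mathbf y'$ the observations of the second phase, set
$$\psi(b,\mathbf y)=p_\omega(b)\,e^{-\|\mathbf y'-\sigma(b)\|^2/4N}\prod_{t=1}^mg(b_t,y_t).$$

We bound the mean of the left side of (6) by moving conditional expectations inside the concave power.

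First average over $\sigma$ and the second-phase noise. By (5), the ratio of the Gaussian factors has mean
$$\big(1+(v(b)+v(B))/4N\big)^{-r/2}\le m^{-2/\rho}e^{-M(B)}.$$

Next condition on $B$, on $Y^m$ and on the entries $W_t=\omega(B^{t-1})$. The other entries remain independent with the law of $W$. If $b$ first differs from $B$ at time $t$, the conditional mean of $p_\omega(b)/p_\omega(B)$ is at most
$$p_{\min}^{-1}\prod_{s\ge t}\frac{p(b_s)}{p(B_s|W_s)}.$$
By the first identity in (7), the sum in (6) therefore has conditional mean at most
$$\frac{m^{-2/\rho}e^{-M(B)}}{p_{\min}}\sum_{t=1}^m\prod_{s\ge t}\frac1{p(B_s|W_s)\,g(B_s,Y_s)}.$$
Raise this to the power $\rho$, use subadditivity, and average over $Y^m$ with the second identity in (7). Each of the $m$ products contributes at most $e^{\rho M(B)}$. So the left side of (6) has mean at most $p_{\min}^{-\rho}/m$.

Under the random table, the pairs $(W_t,X_{0,t})$ are i.i.d. with the law of the design. The first phase thus has mean energy $m\bar P$. The summands in $M(B)$ are bounded and i.i.d., with negative mean $H(X_1|W)-I_\beta(X_1)$. Hence $M(B)/m$ is bounded and tends to zero in probability, which gives $\mathbb E[v(B)]\to0$. The second phase therefore has mean energy $r(Q+o(1))$.

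Finally, consider the energy divided by $m$, plus $\sqrt m$ times the left side of (6). A realization of $(\omega,\sigma)$ at which this sum is at most its mean satisfies both claims for large $m$. ∎

On words outside $\mathcal B$, all tables are defined arbitrarily.

### C. Proof of Theorem 6(b)

By Lemma 5, some finite design has power below $P$ and $H(X_1|W)<I_\alpha(X_1)$. Since $d\ge3$, Lemma 3 gives $\rho\in(2/d,1)$ with $H(X_1|W)<I_{1/(1+\rho)}(X_1)$. Choose $0<c<\rho d/2-1$, and then $\eta>0$ with
$$\eta\sum_{g\ge1}(1+g)^cg^{-\rho d/2}\le\tfrac12.\tag{8}$$
Apply Lemma 10 and set $A^2=\pi N/2$. The energy of the third phase does not grow with $m$, so the power is at most $P$ for small $\varepsilon$ and large $m$. Draw all $h(j,b)$ independently and uniformly from $\mathbb T^d$.

After $J$ blocks, the decoder chooses $b\in\mathcal B^J$ to maximize
$$\prod_{j\le J}\psi(b_j,\mathbf Y_j)\exp\big(-\|\mathbf V_j-\mathbf s_j(b)\|^2/4N\big).\tag{9}$$
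Here $\mathbf V_j$ is the third-phase observation, and $\mathbf s_j(b)$ is the third-phase signal that $b$ would produce.

Suppose that $b$ differs from the true sequence exactly at $j_1<\dots<j_k$. Put $j_{k+1}=J+1$ and $g_s=j_{s+1}-j_s$. The phase offset is constant on each interval $[j_s,j_{s+1})$. Its $k$ values $\Delta_s\in[-\frac12,\frac12)^d$ are independent and uniform.

An offset $\Delta$ separates the signals by squared distance $4A^2\sum_l\sin^2\pi\Delta_l\ge16A^2\|\Delta\|^2$. By (5), the ratio of the third-phase factors of $b$ and of the true sequence has mean at most
$$\prod_s\int_{\mathbb R^d}e^{-\pi g_s\|\Delta\|^2}d\Delta=\prod_sg_s^{-d/2}.$$

If the decoder errs exactly on this set, the metric ratios of these competitors sum to at least 1. Bound that probability by the $\rho$-th moment of the sum, and average over $h$ and the third-phase noise inside the power. The remaining sum factors over independent blocks. By (6), the probability is at most $\prod_s\eta g_s^{-\rho d/2}$.

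Let $E_J(\tau)$ be the event that some block of index at most $J+1-\tau$ is decoded wrongly. On this event $\tau\le\sum_sg_s\le\prod_s(1+g_s)$. Hence (8) gives
$$\Pr(E_J(\tau))\le\tau^{-c}\sum_{k\ge1}2^{-k}=\tau^{-c}.$$

Take $J_i=i^a$ with an integer $a>2/c$. The sum $\sum_i\Pr(E_{J_i}(\sqrt{J_i})\mid h)$ has finite mean, so we may fix $h$ for which it is finite. By the Borel–Cantelli lemma, $(Y_t)$ almost surely determines every $B_j$, and hence every $X_{1,t}$.

At horizon $n$, decode with the largest $J_i$ available. Since $J_{i+1}/J_i\to1$, all but $o(n)$ states are correct with probability tending to one. The states are uniformly bounded, so $S_n\to0$. ∎

### D. Proof of Theorem 6(a)

Take a stable controller of dimension at most $d$, with power $P<\infty$ and $\liminf S_n=0$. We show that $P\ge\Pi(\alpha)$.

**Step 1: discretization.** Fix $\varepsilon\in(0,1)$ and apply Lemma 9 with $V=(\sqrt Q+\sqrt{P+1})^2$. For any $x,x'$, the set of $s$ with $\pi_s(x)\ne\pi_s(x')$ has measure at most $|x-x'|/\delta$. Therefore
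$$\int_0^1\frac1n\sum_{t\le n}\Pr\big(\pi_s(X_{1,t})\ne\pi_s(\mathbb E[X_{1,t}|Y^n])\big)\,ds\le\frac{\sqrt{S_n}}\delta.$$
By Fatou's lemma and Fano's inequality, there is an $s$ for which $K_t=\pi_s(X_{1,t})$ satisfies
$$H(K^n|Y^n)=o(n)\tag{10}$$
along a subsequence. We restrict $n$ to that subsequence. Let $\mathcal K$ be the range of $\pi_s$. Constants below may depend on the controller and on $\mathcal K$, but not on $n$ or on the integer $\ell$ introduced in Step 2.

For $T\ge2$, fix a $T^{-1/2}$-net of $\Xi$ with at most $CT^{d/2}$ points. By stability, moving a state to its nearest net point $\nu$ changes the next $T$ values of $X_1$ by a vector of norm at most $\Gamma$.

The state $\xi_t$ is independent of the source from time $t$ onward. Conditioning on those source symbols and on $\nu$ gives
$$I(\xi_t;Y_t^{t+T-1})\le H(\nu)+\Gamma^2/(2N)\le C\ln T.\tag{11}$$

**Step 2: short intervals have small equivocation.** Fix $\ell\ge2$ and put $T_i=2^i\ell$. The *level-$i$ intervals* are the nonempty sets $((a-1)T_i,aT_i]\cap[1,n]$, $a\ge1$. For an interval $\mathcal I$, let $\xi_{\mathcal I}$ be the state at its start. Define
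$$\mathsf h(\mathcal I)=H(K_{\mathcal I}|Y_{\mathcal I},\xi_{\mathcal I}),\qquad a_i=\sum_{\mathcal I\text{ of level }i}\mathsf h(\mathcal I).$$

Suppose that $\mathcal I$ is the union of consecutive level-$i$ intervals $\mathcal I'$ and $\mathcal I''$. The variables in $\mathcal I''$ depend on the past only through $\xi_{\mathcal I''}$. The chain rule therefore gives
$$\mathsf h(\mathcal I)\ge\mathsf h(\mathcal I')-I(\xi_{\mathcal I''};Y_{\mathcal I''})+\mathsf h(\mathcal I'').$$
There are at most $n/T_i$ such pairs. By (11), $a_i\le a_{i+1}+Cn(\ln T_i)/T_i$. For large $i$ we have $a_i=H(K^n|Y^n)$. Summing over levels yields
$$a_i\le H(K^n|Y^n)+Cn\frac{\ln T_i}{T_i}.\tag{12}$$

**Step 3: the mean decoding time is small.** Call the $n_\ell=\lfloor n/\ell\rfloor$ complete level-0 intervals *windows*. For a window $w$, let $\hat K_{w,i}$ be the maximum a posteriori estimate of $K_w$ from the following data: the state $\xi_w$, and the outputs from the start of $w$ to the end of the level-$i$ interval containing $w$.

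The error probability of this estimate is at most the corresponding conditional entropy. The chain rule and the Markov property give
$$\sum_w\Pr(\hat K_{w,i}\ne K_w)\le a_i.$$

Let $i^*$ be the least $i$ with $T_i^{d/2}\ge|\mathcal K|^\ell$. Both $i^*$ and $\ln T_{i^*}$ are $O(\ell)$. Let $\tau_w$ be the least $T_i$ with $i<i^*$ and $\hat K_{w,i}=K_w$, or $T_{i^*}$ if there is none. Then
$$\tau_w\le\ell+\sum_{i<i^*}2T_i\,\mathbf 1\{\hat K_{w,i}\ne K_w\}.$$
By (10) and (12), for each $\ell$ and all sufficiently large $n$,
$$\frac1{n_\ell}\sum_w\mathbb E[\tau_w]\le C\ell^3.\tag{13}$$

**Step 4: change of measure.** Fix a density $q$ and a window $w$. Let $\mathsf P$ be the conditional law of $Y^n$ given the source sequence. Let $\mathsf Q$ be the same law with the outputs in $w$ replaced by independent samples from $q$.

Since $\alpha=(1-\alpha)d/2$, the densities satisfy
$$\mathsf P^\alpha\mathsf Q^{1-\alpha}=(\mathsf P\tau_w)^\alpha(\mathsf Q\tau_w^{-d/2})^{1-\alpha}.$$
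Integrating and applying Hölder's inequality gives
$$-\sum_{t\in w}D_\alpha(\varphi_{X_{1,t}}\|q)\le\frac d2\ln\mathbb E_{\mathsf P}[\tau_w]+\ln\mathbb E_{\mathsf Q}[\tau_w^{-d/2}].$$
Add $-\ln p(K_w|\xi_w)$ to both sides, average over the source, and apply Jensen's inequality:
$$H(K_w|\xi_w)-\sum_{t\in w}\mathbb E\,D_\alpha(\varphi_{X_{1,t}}\|q)\le\frac d2\ln\mathbb E[\tau_w]+\ln\Lambda,\tag{14}$$
where
$$\Lambda=\mathbb E\left[\frac{\mathbb E_{\mathsf Q}[\tau_w^{-d/2}]}{p(K_w|\xi_w)}\right]\le1+\sum_{i<i^*}T_i^{-d/2}\,\mathbb E\left[\frac{\mathsf Q(\hat K_{w,i}=K_w)}{p(K_w|\xi_w)}\right].$$
The term 1 comes from $\mathbb E[1/p(K_w|\xi_w)]\le|\mathcal K|^\ell\le T_{i^*}^{d/2}$.

To bound the last expectation, condition on $\xi_w$ and on the source symbols after $w$. Under $\mathsf Q$, the law of the outputs used by $\hat K_{w,i}$ then depends only on the state $\xi'$ just after $w$. Call this law $\mathsf Q_{\xi'}$. The conditional expectation is at most
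$$\sum_{k\in\mathcal K^\ell}\sup_{\xi'}\mathsf Q_{\xi'}(\hat K_{w,i}=k).\tag{15}$$

Let $\nu$ be the point nearest to $\xi'$ in the net for $T_i$. The laws $\mathsf Q_{\xi'}$ and $\mathsf Q_\nu$ differ by a Gaussian shift of norm at most $\Gamma$. For every event $E$ and $0<\lambda<1$, Hölder's inequality gives
$$\mathsf Q_{\xi'}(E)\le e^{\Gamma^2/(2N\lambda)}\,\mathsf Q_\nu(E)^{1-\lambda}.$$
For each $\nu$, concavity gives $\sum_k\mathsf Q_\nu(\hat K_{w,i}=k)^{1-\lambda}\le|\mathcal K|^{\lambda\ell}$. Summing over the net shows that (15) is at most
$$CT_i^{d/2}e^{\Gamma^2/(2N\lambda)}|\mathcal K|^{\lambda\ell}.$$
With $\lambda=\ell^{-1/2}$ we obtain $\ln\Lambda\le C\sqrt\ell$, uniformly in $q$ and $w$.

**Step 5: the single-letter constraint.** The symbol $K_t$ is a function of $\xi_t$ and the fresh source symbol $X_{0,t}$. Hence $H(K_w|\xi_w)\ge\sum_{t\in w}H(K_t|\xi_t)$.

Let $\mathsf t$ be an independent uniform index in $\{1,\dots,\ell n_\ell\}$. Put
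$$W=(\mathsf t,\xi_{\mathsf t}),\qquad X_0=X_{0,\mathsf t},\qquad X=X_{1,\mathsf t}.$$
Then $W$ is independent of $X_0$, and $\pi_s(X)$ is a design. For large $n$ we have $\mathbb E[(X-X_0)^2]\le P+\varepsilon$, and so $\mathbb E[X^2]\le V$.

Average (14) over the windows, use (13) and the concavity of the logarithm, and take the infimum over $q$. With Lemma 9 this gives
$$H(\pi_s(X)|W)\le I_\alpha(X)+C\ell^{-1/2}\le I_\alpha(\pi_s(X))+\varepsilon+C\ell^{-1/2}.$$
Lemmas 5 and 9 now yield
$$\Pi(\alpha)\le(\sqrt{P+\varepsilon}+\varepsilon)^2+c_\alpha(\varepsilon+C\ell^{-1/2}).$$
Let $\ell\to\infty$ and then $\varepsilon\to0$. ∎

### E. Proof of Corollary 7

Write $\alpha=d/(d+2)$.

**(a)** Take a design satisfying the constraint in (1), and let $V=\mathbb E[X_1^2]$. If $V=0$, its power is $Q$. Otherwise put $\varrho=\mathbb E[X_0X_1]/\sqrt{QV}$. Since $W$ is independent of the Gaussian variable $X_0$,
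$$H(X_1|W)=I(X_0;X_1,W)\ge-\tfrac12\ln(1-\varrho^2)\ge\varrho^2/2.$$
By (3), $\varrho^2\le\alpha V/N$. The power is therefore at least $Q+V(1-2\sqrt{\alpha Q/N})$, which is at least $Q$ when $N\ge4\alpha Q$. Now apply Theorem 6(a). For a finite-state controller, take $d$ small.

**(b)** We use a quantizer with one distant threshold, an idea from low-rate quantization [15]. Put $b=\sqrt{N/\alpha}<2\sqrt Q$ and
$$X_1=bt\,\mathbf 1\{X_0>t\sqrt Q\},\qquad p=\Pr(X_0>t\sqrt Q).$$
The power is at most $Q-pt^2b(2\sqrt Q-b)$. As $t\to\infty$, we have $\ln(1/p)\sim t^2/2$ and $H(X_1)\sim pt^2/2$.

We claim that $I_\alpha(X_1)\ge(1-o(1))pt^2/2$. It suffices to consider densities $q$ with $D_\alpha(\varphi_0\|q)\le pt^2$. For some $c>0$ depending only on $\alpha$,
$$(1-\alpha)D_\alpha(\varphi_0\|q)\ge\int\big(\alpha\varphi_0+(1-\alpha)q-\varphi_0^\alpha q^{1-\alpha}\big)\ge c\int_{\{q>2\varphi_0\}}q .$$
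Split the next integral at this set and use Hölder's inequality on it:
$$\int\varphi_{bt}^\alpha q^{1-\alpha}\le2^{1-\alpha}e^{-(1-\alpha)t^2/2}+(Cpt^2)^{1-\alpha}.$$
Thus $D_\alpha(\varphi_{bt}\|q)\ge(1-o(1))t^2/2$ uniformly in these $q$, which proves the claim.

The constraint is violated by only $o(pt^2)$, while the power saving is of order $pt^2$. Lemma 5 gives $\Pi(\alpha)<Q$.

**(c)** Put $\Delta^2=2\pi N\alpha^{-1/(1-\alpha)}$. Then $\int\varphi_0^\alpha=\Delta^{1-\alpha}$, and the claimed bound is $\Delta^2/12$.

Following [16], let $W$ be uniform on $[0,\Delta)$, and let $X_1$ be the point of $W+\Delta\mathbb Z$ nearest to $X_0$. The power is $\Delta^2/12$. If $p$ is the density of $X_1$, each lattice point $x$ has conditional probability $\Delta p(x)$. Hence $H(X_1|W)=h(X_1)-\ln\Delta$, where $h$ denotes differential entropy.

For any $q$, Jensen's and Hölder's inequalities give
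$$\mathbb E\,D_\alpha(\varphi_{X_1}\|q)-h(X_1)\ge\frac{-1}{1-\alpha}\ln\iint\varphi_0(z)^\alpha p(x)^\alpha q(x+z)^{1-\alpha}dx\,dz\ge-\ln\Delta.$$
So the design satisfies the constraint, and $\Pi(\alpha)\le\Delta^2/12$.

For the lower bound, consider feasible designs of power $P\le\Delta^2$. As $N\to0$, they satisfy $\mathbb E[X_1^2]\to Q$ uniformly. Choose $q=\mathcal N(0,Q)$ and write $v=(1-\alpha)N+\alpha Q$. Then
$$H(X_1|W)\le\frac{\alpha\mathbb E[X_1^2]}{2v}+\frac1{2(1-\alpha)}\ln\frac v{N^{1-\alpha}Q^\alpha}=h(X_0)-\ln\Delta+o(1).$$

The high-resolution quantization theorem [17], [18] states that, as $\lambda\to0$,
$$\inf_f\Big\{\frac{\mathbb E[(f(X_0)-X_0)^2]}\lambda+H(f(X_0))\Big\}=h(X_0)+\frac12\ln\frac e{6\lambda}+o(1),$$
where $f$ ranges over countably valued scalar quantizers. Apply it to each $f(w,\cdot)$ with $\lambda=\Delta^2/6$, and average over $W$. The two displays give $P/\lambda\ge\frac12-o(1)$, that is, $P\ge(1-o(1))\Delta^2/12$.

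**(d)** Let $P>P^*$. Some design from [7] has power below $P$ and $H(X_1|W)\le I(X_1;X_1+Z)$. The proof of Lemma 5 applies to mutual information, with lower semicontinuity in place of (4). It gives a finite design of power below $P$ with strict inequality. By Lemma 3, this design satisfies the constraint in (1) for all large $d$. ∎

### F. Proof of Theorem 8

Choose the design and $\rho\in(2/d,1)$ as in Appendix C. Since $d\rho>2$, we can take $L$ so large that $|\mathbb G|^\rho\ge4L^2$. Put
$$\gamma=4\ln|\mathbb G|,\qquad\gamma_k=\gamma L^{-2k},\qquad A^2=32N\gamma/\rho.$$
Apply Lemma 10 with $\eta=1/4$. The constants above do not depend on $m$, so the power can be made at most $P$.

We again use the decoder (9). If two digit sequences first differ at index $k$, their signals (2) are at distance at least $AL^{-k}/2$. The corresponding factor (5) is at most $e^{-\gamma_k/\rho}$.

The tables $h_k$ are reused periodically, so the independence argument of Appendix C no longer applies. We choose them one at a time instead.

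**Excursions.** Extend the i.i.d. pairs $(B_j,\mathbf Y_j)$ to all $j\in\mathbb Z$. For a string $b=(b_i,\dots,b_j)$ of words in $\mathcal B$, define its depth at time $t$ by
$$\kappa_t=\min\Big\{k:\sum_{u=i}^t\big(h_k(u,b_u)-h_k(u,B_u)\big)\ne0\Big\},\qquad\min\emptyset=\infty.$$
Call $b$ a *$k$-excursion on $[i,j]$* if $b_i\ne B_i$, if $\kappa_t<k$ for $i\le t<j$, and if $\kappa_j\ge k$. Define
$$\mathrm{wt}(b)=\prod_{t=i}^j\frac{\psi(b_t,\mathbf Y_t)}{\psi(B_t,\mathbf Y_t)}\prod_{t=i}^{j-1}e^{-\gamma_{\kappa_t}/\rho},$$
$$\Phi_k(i,j)=e^{\gamma_k(j-i)/2}\,\mathbb E\Big[\Big(\sum_b\mathrm{wt}(b)\Big)^\rho\Big],\qquad z_k=\sum_{j=1}^{L^{2k}}\sum_{i\le j}\Phi_k(i,j),$$
where $b$ runs over the $k$-excursions on $[i,j]$.

These quantities depend only on $h_0,\dots,h_{k-1}$. A 0-excursion is a single wrong word, so $z_0\le1/4$. The function $\Phi_k$ is invariant under a common shift of $i$ and $j$ by $L^{2k}$. Hence, for every $t$,
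$$\sum_{i\le j<t}\Phi_k(i,j)e^{-\gamma_k(t-j)/2}\le z_k\sum_{a\ge0}e^{-a\gamma/2}\le2z_k.\tag{16}$$

**Choice of the tables.** Suppose that $z_k\le1/4$. Draw the entries of $h_k$ in one period independently and uniformly.

A $(k+1)$-excursion on $[i,j]$ splits uniquely into $k$-excursions on intervals $[i_s,j_s]$, with
$$i=i_1\le j_1<i_2\le\dots\le j_a=j.$$
Between these intervals the words are correct. For $s<a$, the depth equals $k$ on $[j_s,i_{s+1})$. In addition, digit $k$ of the accumulated difference must vanish at time $j$.

We gain a factor $|\mathbb G|^{-\rho}$ in each of two cases.

- If $j-i<L^{2k}$, the entry $h_k(i,b_i)$ occurs exactly once in that difference. The digit therefore vanishes with probability $|\mathbb G|^{-1}$. Average over $h_k$ inside the $\rho$-th power.
- If $j-i\ge L^{2k}$, the change of exponential weight supplies $e^{-(\gamma_k-\gamma_{k+1})(j-i)/2}\le e^{-\gamma/4}\le|\mathbb G|^{-\rho}$.

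Subadditivity of $x^\rho$ and independence on disjoint intervals now give
$$\mathbb E_{h_k}\Phi_{k+1}(i,j)\le|\mathbb G|^{-\rho}\sum_{\text{splittings}}\ \prod_{s\le a}\Phi_k(i_s,j_s)\prod_{s<a}e^{-\gamma_k(i_{s+1}-j_s)/2}.$$
Sum over the intervals from left to right. Each interval except the last contributes at most $2z_k$, by (16). The last contributes $L^2z_k$. Therefore
$$\mathbb E_{h_k}[z_{k+1}]\le\frac{L^2z_k}{|\mathbb G|^\rho(1-2z_k)}\le\frac{z_k}2.$$
By induction, we can fix all the tables so that $z_k\le2^{-k-2}$.

With these tables, no string that starts with a wrong word ever reaches infinite depth. Otherwise, stopped when it first does so, it would be a $k$-excursion for all large $k$. It would then contribute at least a fixed positive amount to each such $z_k$, contradicting $z_k\to0$.

**Error probability.** Consider a competitor at horizon $J$ whose first wrong word is at $i_1$. Let $k_1$ be its greatest depth on $[i_1,J]$, and let $j_1$ be the first time this depth is reached. Let $i_2$ be the position of the next wrong word after $j_1$, or $J+1$ if there is none. Repeat on $[i_2,J]$, still measuring depth from $i_1$.

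This gives indices $k_1\ge k_2\ge\dots\ge k_a$, with $i_{a+1}=J+1$. The digits below $k_s$ agree just before $i_s$, so the piece on $[i_s,j_s]$ is a $k_s$-excursion. The depth equals $k_s$ on $[j_s,i_{s+1})$.

As in Appendix C, the probability that the decoder outputs a competitor with these indices and intervals is at most
$$\prod_{s\le a}\Big[\Phi_{k_s}(i_s,j_s)\,e^{-\gamma_{k_s}(i_{s+1}-j_s)/2}\Big]\cdot\prod_{s\le a}e^{-\gamma_{k_s}(i_{s+1}-i_s)/2}.$$
If $i_1\le J+1-\tau$, the second product is at most $e^{-\gamma_{k_1}\tau/2}$. Sum over the intervals using (16), and then over the nonincreasing sequences $(k_s)$:
$$\Pr(E_J(\tau))\le\sum_{k\ge0}2z_ke^{-\gamma_k\tau/2}\prod_{l\ge0}\frac1{1-2z_l}\le C\sum_{k\ge0}2^{-k}e^{-\gamma\tau L^{-2k}/2}\le C'\tau^{-c},$$
where $c=\ln2/(2\ln L)$.

The words $B_1,\dots,B_j$ determine all states through block $j$, and the block length is fixed. This gives the stated error bound. The states are uniformly bounded, so $S_n\to0$. ∎
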